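# The Coefficient of Linearity with Several Linear Functions: Cube-Root Bounds for Self-Dual Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Euclidean norm, the coefficient of linearity of a closed convex cone $K\subset\mathbb R^n$ is the case $m=1$ of

$$\beta_m(K)=\max_{\|u_1\|=\dots=\|u_m\|=1}\ \min_{x\in K,\ \|x\|=1}\ \max_{i}\ u_i^Tx .$$

On general cones extra linear functions help very little, since $\beta_m$ can be $O(\sqrt{\ln (2m)/n})$. We show that every self-dual cone satisfies $\beta_{10n}\ge(20n)^{-1/3}$. It also satisfies $\beta_m\ge\gamma_\epsilon n^{-\epsilon}(\ln m/n)^{1/3}$ for every $\epsilon>0$ and $n\le m\le\exp(n^{1/4})$, where $\gamma_\epsilon>0$ depends only on $\epsilon$. At the upper end of this range the semi-definite cone matches the bound up to a factor $O_\epsilon(n^\epsilon)$.

If the $u_i$ may be random and each $x$ need only be served with probability $1/2$, then for $2\le m\le n^{1/3}$ the worst case over self-dual cones has exact order $\sqrt{m/(n\ln m)}$. For polynomial $m\ge n$ we place the worst-case exponent of $1/n$ in $(1/4,1/3]$, but do not determine it.

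As a consequence, the primal condition number of a feasible conic system with a self-dual constraint cone in Euclidean $\mathbb R^n$ can be estimated within a factor $(20n)^{1/3}$ by $10n$ convex programs, given vectors that depend on the cone alone.

**AMS Subject Classification:** 90C25, 90C31, 52A27, 52C17

**Keywords:** Coefficient of Linearity, Self-Dual Cone, Conditioning, Covering by Caps

## 1 Introduction

Let $X$ be a finite-dimensional normed space, let $\mathbb R^n$ carry the Euclidean norm, and let $C_X\subset X$ and $C_Y\subset\mathbb R^n$ be closed convex cones. In the conic program

$$CP(d):\quad \text{maximize } c^Tx\quad\text{s.t.}\quad b-Ax\in C_Y,\quad x\in C_X,$$

the cones are fixed and only the data $d=(A,b,c)$ vary. Freund and Vera [9] bound the work of the ellipsoid algorithm on $CP(d)$ using Renegar's condition number [16] and the *coefficients of linearity* of the cones. The coefficient of linearity records how well one linear function can imitate the norm on a cone. It also governs the error made when the condition number is estimated by a single convex program [10].

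Two examples are computed in [9]. The orthant in $\mathbb R^k$ and the cone of $k\times k$ positive semi-definite matrices both have coefficient $k^{-1/2}$. They behave differently once the maximum of several linear functions is allowed. On the orthant, $k+1$ functions raise the coefficient to at least $k^{-1/4}$. On the semi-definite cone, $\exp(\sqrt k)$ functions gain only a constant factor. This raises the question studied here: *how much can always be gained on a self-dual cone, and which cones gain least?*

In geometric terms we must cover a spherical set of diameter at most $\pi/2$ by $m$ caps.- For $m=1$ the answer $n^{-1/2}$ is Jung's theorem on the sphere [8].
- For the whole sphere and $n^2\le m\le 2^n$, the best coefficient has order $\sqrt{\ln m/n}$; see Bárány and Füredi [3] and Brieden et al. [7]. The latter paper shows that the same square root limits the estimation of radii of convex bodies from an oracle.
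- Work on Borsuk's problem, such as [6] and [12], uses the diameter condition, but concerns much smaller covering sets.

For an arbitrary self-dual cone and more than a few functions, we know of no earlier bound that improves on those obtained by covering the whole sphere.

In Section 4 we show that self-duality turns the square root into a cube root, for $n\le m\le\exp(n^{1/4})$ and up to a factor $n^\epsilon$. The effect on the number of functions is large. A coefficient of order $n^{-1/3}$ requires $\exp(\Omega(n^{1/3}))$ functions on some cones, but at most $n$ on a self-dual cone. A coefficient of order $n^{-1/4}$ requires $\exp(\Omega(n^{1/2}))$ functions on some cones, but at most $\exp(n^{1/4+\epsilon})$ on a self-dual cone.

We also identify the worst self-dual cones in two regimes. For at most $n^{1/3}$ random functions it is the orthant, up to a constant factor. For $\exp(n^{1/4})$ functions it is the semi-definite cone, up to a factor $n^\epsilon$. For polynomially many functions, more than $n$ in number, it is neither.

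Several ingredients are borrowed. The log-determinant potential comes from optimal design [13]. Passing to a large subset to control moments is in the spirit of the reweighting of Barak, Kothari and Steurer [2]. We use Good's formula for cumulants [11] and Latała's moment inequality [14]. Our matrix examples use the point set of Kahn and Kalai [12], with tensor powers as in Alon and Szegedy [1].

Section 2 defines the coefficients, and Section 3 relates them to the condition number. Section 4 states two lemmas and derives the main results from them. Section 5 treats polynomial $m$ and the questions left open. Section 6 proves the lemmas, and the Appendix states the published results that we use.

We close this section by recalling the condition number. Put $\|d\|=\max\{\|A\|,\|b\|,\|c\|_*\}$. If $CP(d)$ is feasible, its *primal distance to ill-posedness* $\rho_P(d)$ is the infimum of $\|\Delta d\|$ over all $\Delta d$ for which $CP(d+\Delta d)$ is infeasible. Its *primal condition number* is $\mathcal C_P(d)=\|d\|/\rho_P(d)$.

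## 2 Notation, and Coefficients of Piecewise Linearity

Throughout, $K\ne\{0\}$ is a closed convex cone in $\mathbb R^n$, $K^*$ is its dual, and $S$ is the set of unit vectors in $K$. We call $K$ *acute* if $K\subset K^*$, that is, if $x^Ty\ge0$ for all $x,y\in K$. Self-dual cones are acute, and all of our lower bounds need only acuteness.

Matrices and tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm. The letters $\gamma$ and $\Gamma$ denote positive constants that depend only on their subscripts and may change from line to line.

**Definition 2.1** *The coefficient $\beta_m(K)$ is the largest $\delta$ for which there are unit vectors $u_1,\dots,u_m$ with $\max_iu_i^Tx\ge\delta$ for all $x\in S$. The randomized coefficient $\tilde\beta_m(K)$ is the supremum of those $\delta$ for which there is a random $m$-tuple of unit vectors with*

$$\Pr\big(\max_iu_i^Tx\ge\delta\big)\ge\tfrac12\quad\text{for every }x\in S .$$

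Both coefficients are nondecreasing in $m$, and $\beta_m\le\tilde\beta_m$.

If $x,y$ are independent copies of a random unit vector, then $E\,xx^T$ has trace one. Hence

$$E(x^Ty)^2=\|E\,xx^T\|^2\ge 1/n. \tag{1}$$

**Proposition 2.1** (see [8]) *If $K$ is acute, then $\beta_1(K)\ge n^{-1/2}$.*

**Proof:** Write the shortest vector in the convex hull of $S$ as $z=Ex$, for a random $x\in S$. Then $z^Tx'\ge\|z\|^2$ for all $x'\in S$. Also $\|z\|^2=E\,x^Ty\ge E(x^Ty)^2\ge1/n$. Take $u_1=z/\|z\|$. ∎

For a random vector or tensor $x$, put $[x]_q=\max_{\|B\|=1}\|\langle B,x\rangle\|_{L^q}$. Averaging Definition 2.1 over a random $x\in S$ and using a union bound gives our upper-bound principle:

$$\max_{\|u\|=1}\Pr(u^Tx\ge\delta)<\frac1{2m}\quad\Longrightarrow\quad\tilde\beta_m(K)\le\delta. \tag{2}$$

By Markov's inequality, in particular,

$$\tilde\beta_m(K)\le(2m)^{1/q}[x]_q. \tag{3}$$

We illustrate these notions on three cones.

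*A wide circular cone.* Let $n\ge2$ and $K=\{x\mid x_1\ge\|x\|/n\}$. Choose $x\in S$ with $x_1=1/n$ and with the other coordinates of equal magnitude and independent random signs. Hoeffding's inequality and (2) give

$$\tilde\beta_m(K)\le\frac1n+\sqrt{\frac{2\ln(2m)}{n-1}} .$$

Thus the square root cannot be improved on general cones.

*The orthant.* The inequality $\|x\|^2\le\|x\|_1\|x\|_\infty$ shows that the coordinate vectors and their normalized sum give $\beta_{n+1}(\mathbb R^n_+)\ge n^{-1/4}$.

*The semi-definite cone.* Let $k\ge2$, and let $x=vv^T/k$ with $v$ uniform on $\{\pm1\}^k$. For a symmetric matrix $U$,

$$\langle U,x\rangle=\frac{\operatorname{tr}U}{k}+\frac2k\sum_{i<j}U_{ij}v_iv_j .$$

With $q=1+\sqrt{k/2}$, Theorem A.2 bounds the squared $L^q$ norm of this variable by $(\operatorname{tr}U)^2/k^2+(2/k)\sum_{i<j}U_{ij}^2\le\|U\|^2/k$. Therefore

$$[x]_q\le k^{-1/2}\qquad\text{for }q=1+\sqrt{k/2}. \tag{4}$$

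## 3 The Distance to Ill-Posedness, and a Family of Convex Programs

Suppose that $CP(d)$ is feasible and $C_Y^*\ne\{0\}$. Define

$$h(y)=\max\Big\{0,\ b^Ty,\ \min_{z\in C_X^*}\|A^Ty-z\|_*\Big\}.$$

By Theorem A.1, $\rho_P(d)$ is the radius of the largest ball about the origin in the closed convex set

$$\{b\theta-Aw-v\mid \theta\ge0,\ w\in C_X,\ \theta+\|w\|\le1,\ v\in C_Y\}.$$

The support function of this set is $h$ on $C_Y^*$ and $+\infty$ elsewhere. Hence

$$\rho_P(d)=\min\{h(y)\mid y\in C_Y^*,\ \|y\|=1\}. \tag{5}$$

Problem (5) is not convex. Following [10], replace the norm by a linear function. For a unit vector $u$ this gives the convex program

$$P(d,u):\quad \text{minimize } h(y)\quad\text{s.t.}\quad y\in C_Y^*,\quad u^Ty=1,$$

whose value is $+\infty$ if it is infeasible.

**Proposition 3.1** *Let $y^*$ solve (5), and let $\hat\rho$ be the least of the values of $P(d,u_1),\dots,P(d,u_m)$. If $\max_iu_i^Ty^*\ge\delta>0$, then $\rho_P(d)\le\hat\rho\le\rho_P(d)/\delta$.*

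**Proof:** The function $h$ is positively homogeneous, and each feasible $y$ has $\|y\|\ge1$. This gives the first inequality. For the second, use the feasible point $y^*/u_i^Ty^*$ for the best $i$. ∎

## 4 Approximation Results

The lower bounds rest on two lemmas, both proved in Section 6. The first finds fewer than $10n$ points such that every $x\in S$ either has a large inner product with their sum or has substantial inner products with some of them individually. The second finds a high cap that contains many points of any given finite subset of $S$.

**Lemma 4.1** *Let $K$ be acute and $s\ge1$. There are $y_1,\dots,y_N\in S$, with $1\le N<10n$, whose sum $w$ satisfies*

$$\|w\|^2\le100sn\qquad\text{and}\qquad w^Ty_i\le33s\ \text{ for all }i,$$

*and such that every $x\in S$ satisfies at least one of the following:*

(i) $w^Tx/\|w\|\ge\sqrt{s/n}$;

(ii) $\displaystyle\sum_{i:\ y_i^Tx\ge1/(20s)}(y_i^Tx)^2\ge\tfrac12$.

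**Lemma 4.2** *Let $K$ be acute, let $n\ge4$ and $a\ge4$ be integers, and let $t\ge a^2$ be an even integer. For every nonempty finite set $T_0\subset S$ there is a unit vector $u$ such that*

$$u^Tx\ \ge\ \gamma_a\min\big\{n^{-1/4},\ (t/n)^{1/3}(nt)^{-1/(3a)}\big\}$$

*for at least $n^{-at}|T_0|$ points $x\in T_0$.*

**Theorem 4.1** *If $K$ is acute, then*

$$\beta_{10n}(K)\ge(20n)^{-1/3},\qquad\text{and}\qquad \beta_m(K)\ge\frac{m^{1/6}}{1000\sqrt n}\quad\text{for }1\le m\le n .$$

**Proof:** For $n<400$ the first bound follows from Proposition 2.1. Otherwise apply Lemma 4.1 with $s=(n/400)^{1/3}$, so that $\sqrt{s/n}=1/(20s)=(20n)^{-1/3}$. The vectors $w/\|w\|,y_1,\dots,y_N$ give the bound.

For the second bound we may assume $m\ge2$. Put $g=m-1$ and apply Lemma 4.1 with $s=g^{1/3}$. Divide the indices into $g$ classes so as to minimize the sum of $y_i^Ty_j+s/n$ over pairs in a common class. Moving a single index $i$ cannot help, so

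$$\sum_{j\ne i\text{ in the class of }i}\big(y_i^Ty_j+s/n\big)\le\frac{33s+Ns/n}{g}\le\frac{43s}{g}.$$

All terms are nonnegative. Hence each class has at most $1+43n/g\le44n/g$ members, and each row of its Gram matrix sums to at most $44$. The sum $v$ of the vectors in a class therefore has $\|v\|\le44\sqrt{n/g}$.

Use $w/\|w\|$ and the normalized sums of the nonempty classes. In case (ii) of the lemma, acuteness gives a class with $v^Tx\ge1/(20s)$. In either case one of our vectors has inner product at least $g^{1/6}/(880\sqrt n)$ with $x$, and $g\ge m/2$. ∎

**Theorem 4.2** *There is an absolute constant $\gamma>0$ such that, for $2\le m\le n^{1/3}$ and every acute cone $K$,*

$$\tilde\beta_m(K)\ge\gamma\sqrt{\frac{m}{n\ln m}},\qquad\text{while}\qquad\tilde\beta_m(\mathbb R^n_+)\le14\sqrt{\frac m{n\ln m}} .$$

**Proof:** Apply Lemma 4.1 with $1\le s\le n^{1/3}$, and put $L=\lceil\log_2(20s)\rceil$. A *draw* consists of the following steps. Choose $l$ uniformly from $\{1,\dots,L\}$. Keep each $y_i$ independently with probability $p_l=4^{-l}/s$. Normalize the sum $v$ of the kept vectors, or return any unit vector if none is kept.

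Fix an $x$ satisfying (ii), and let $I_l=\{i\mid y_i^Tx\ge2^{-l}\}$. Then $\sum_l4^{-l}|I_l|\ge1/8$. So a draw keeps some index of $I_l$ with probability at least

$$\frac1L\sum_{l=1}^L\frac12\min\{1,p_l|I_l|\}\ge\frac1{16sL}.$$

Condition on $l$ and on $i$ being the first kept index of $I_l$. Every other index is then kept independently with probability $p_l$ or $0$. By acuteness,

$$E\|v\|^2\le1+2p_l\,w^Ty_i+p_lN+p_l^2\|w\|^2\le18+35p_ln .$$

Since $2^L\le40s$, we have $p_ln\ge n/(1600s^3)\ge1/1600$. Markov's inequality now gives $\|v\|\le250\sqrt{p_ln}$ with conditional probability at least $1/2$. Also $v^Tx\ge2^{-l}$. Thus a draw achieves $v^Tx/\|v\|\ge\sqrt{s/n}/250$ with probability at least $1/(32sL)$.

Use $w/\|w\|$ together with $m-1$ independent draws. If $m-1\ge32sL$, every $x\in S$ is served at level $\sqrt{s/n}/250$ with probability at least $1/2$. This condition holds when $s$ is a sufficiently small constant multiple of $m/\ln m$. If that value of $s$ is below $1$, then $m$ is bounded and Proposition 2.1 suffices.

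For the orthant, let $x=\sum_{i=1}^mi^{-1/2}e_{J_i}$, with $J_i$ independent and uniform on $\{1,\dots,n\}$. Then $\|x\|^2\ge\ln m$. Fix a unit vector $u$, and put $\xi_i=i^{-1/2}|u_{J_i}|$ and $\lambda=4\sqrt{m/n}$. We have

$$\sum_i\Pr(\xi_i>\lambda)\le\frac1n\sum_j\frac{u_j^2}{\lambda^2}=\frac1{16m}.$$

The variables $\xi_i\mathbf 1\{\xi_i\le\lambda\}$ have total mean at most $\lambda/2$. Their total second moment is at most $\sigma\lambda^2$, where $\sigma=(1+\ln m)/(16m)$. By Theorem A.3 their sum reaches $3.5\lambda$ with probability at most $\sigma^3\le1/(16m)$. Hence $\Pr(u^Tx\ge3.5\lambda)\le1/(8m)$. Now apply (2) to $x/\|x\|$. ∎

**Theorem 4.3**

(i) *For every $\epsilon>0$, every acute cone $K$, and every $m\ge n$,*

$$\beta_m(K)\ge\gamma_\epsilon\min\Big\{n^{-1/4},\ n^{-\epsilon}\Big(\frac{\ln m}{n}\Big)^{1/3}\Big\}.$$

(ii) *If $K$ is the $k\times k$ semi-definite cone, with $k\ge2$ and $n=k(k+1)/2$, then $\tilde\beta_m(K)\le6n^{-1/4}$ whenever $\ln m\le n^{1/4}$.*

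The two bounds meet, up to a factor $O_\epsilon(n^\epsilon)$, at $\ln m=n^{1/4}$. So the exponent $1/3$ in (i) cannot be replaced by a smaller number.

**Proof:** For (i) we may assume that $\epsilon\le1/4$. By Proposition 2.1 we may also assume that $n$ is large in terms of $\epsilon$. If $\ln m\le n^{3\epsilon}$, the bound on $\beta_n$ in Theorem 4.1 suffices.

Otherwise let $a=\lceil2/\epsilon\rceil$, and let $t$ be the largest even integer not exceeding $\min\{\ln m,n\}/(2a\ln n)$. For large $n$ we have $t\ge a^2$. Since $(nt)^{-1/(3a)}\ge n^{-\epsilon/3}$, the height $\delta$ given by Lemma 4.2 is at least the right side of (i), for a suitable $\gamma_\epsilon$.

Choose a $\delta/2$-net of $S$, contained in $S$, with at most $(1+4/\delta)^n\le e^{n^2}$ points. Apply Lemma 4.2 repeatedly to the part of the net that is not yet covered. The net is exhausted after at most $n^{at+2}+1\le n^{2at}\le m$ steps. The vectors found give $\beta_m(K)\ge\delta/2$.

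For (ii), note that $n^{1/4}\le\sqrt k\le\sqrt2\,q$, with $q\ge2$ as in (4). Then (3) gives $\tilde\beta_m(K)\le\sqrt2\,e^{\sqrt2}k^{-1/2}\le6n^{-1/4}$. ∎

Combining Theorems 4.1 and 4.2 with Proposition 3.1 gives:

**Corollary 4.1** *Suppose that $\{0\}\ne C_Y^*\subset C_Y$. There are $10n$ unit vectors, depending only on $C_Y$, such that every feasible $CP(d)$ satisfies*

$$\rho_P(d)\le\hat\rho\le(20n)^{1/3}\rho_P(d).$$

*For $n\ge8$ there is also a random family of $\lfloor n^{1/3}\rfloor$ unit vectors, with distribution depending only on $C_Y$, that achieves the factor $O(n^{1/3}\sqrt{\ln n})$ with probability at least $1/2$ for each such $d$.*

Besides self-dual cones, the corollary covers, for example, the case where $C_Y$ is the copositive cone.

## 5 Other Issues: Polynomially Many Functions; Finding the Vectors; Open Ranges

**Polynomially Many Functions.** The orthant has $\beta_{n+1}\ge n^{-1/4}$, and the semi-definite cone has $\beta_1=k^{-1/2}\ge(2n)^{-1/4}$. One might guess that polynomially many functions give order $n^{-1/4}$ on every self-dual cone. This is false.

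**Theorem 5.1** *For every $r\ge1$ there are $\eta>0$ and self-dual cones $K\subset\mathbb R^n$, for infinitely many $n$, such that $\tilde\beta_m(K)\le2n^{-1/4-\eta}$ for all $m\le n^r$.*

**Proof:** Let $n_0=k(k+1)/2\le3k^2/4$, and let $x_1,\dots,x_p$ be independent copies of the random matrix in (4). The possible values of $x=x_1\otimes\dots\otimes x_p$ are unit vectors in dimension $n=n_0^p$, with nonnegative inner products.

They lie in a maximal acute cone $K$, by Zorn's lemma. Such a cone is self-dual, because adjoining a ray of $K^*$ preserves acuteness (see [4]).

By (4) and Lemma 6.1 below, $[x]_q\le k^{-p/2}=n^{-\ln k/(2\ln n_0)}$. Moreover

$$\frac{\ln k}{2\ln n_0}\ge\frac14+\frac{\ln(4/3)}{8\ln k}.$$

Now (3) gives the claim with $\eta=\ln(4/3)/(8\ln k)-r/q$. This is positive for large fixed $k$, since $q>\sqrt{k/2}$. ∎

**Finding the Vectors.** Like the norm approximation vector of [9], our vectors are attached to the cone, and they serve all data $d$. We prove that they exist. We do not give a polynomial-time method for finding them from a separation oracle.

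**Open Ranges.** For fixed $r\ge1$ and $m=\lceil n^r\rceil$, Theorems 4.1 and 5.1 place the worst-case exponent of $1/n$ in $(1/4,1/3]$. We do not know its value, or whether it tends to $1/4$ as $r\to\infty$. We also do not know whether the cap $n^{-1/4}$ can be removed from Theorem 4.3(i).

## 6 Technical Lemmas and Proofs

We prove Lemma 4.1 first. Three further lemmas then lead to Lemma 4.2.

**Proof of Lemma 4.1:** For a finite list $y_1,\dots,y_N$ in $S$, put $w=\sum_iy_i$, $G=I+\sum_iy_iy_i^T$, and

$$F=\ln\det G-\frac N4-\frac{\|w\|^2}{144s}.$$

The empty list has $F=0$, and always $\ln\det G\le n\ln(1+N/n)$. The function $\ln(1+\tau)-\tau/4$ is negative for $\tau\ge10$ and never exceeds $0.64$. So $F$ attains its maximum, and a maximizing list has $N<10n$ and $\|w\|^2\le100sn$.

Deleting $y_i$ lowers $\ln\det G$ by at most $\ln2$. Maximality gives

$$\frac14+\frac{2w^Ty_i-1}{144s}\le\ln2,$$

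and so $w^Ty_i\le33s$.

Let $x\in S$. If $w^Tx>10s$, then (i) holds. Otherwise, since appending $x$ cannot increase $F$,

$$\ln(1+x^TG^{-1}x)\le\frac14+\frac{2w^Tx+1}{144s}\le\frac14+\frac{21}{144}<\ln\frac32 .$$

The Cauchy–Schwarz inequality gives $x^TGx\ge1/(x^TG^{-1}x)>2$, that is, $\sum_i(y_i^Tx)^2>1$. By acuteness, the terms with $y_i^Tx<1/(20s)$ contribute at most $w^Tx/(20s)\le1/2$. Thus (ii) holds. In both cases $N\ge1$. ∎

The next lemma is the standard tensorization argument for hypercontractive inequalities.

**Lemma 6.1** *If $x$ and $x'$ are independent and $q\ge2$, then $[x\otimes x']_q\le[x]_q[x']_q$.*

**Proof:** Let $B$ have columns $B_j$. Condition on $x$, and then use the triangle inequality in $L^{q/2}$:

$$\|x^TBx'\|_{L^q}\le[x']_q\Big\|\Big(\sum_j(x^TB_j)^2\Big)^{1/2}\Big\|_{L^q}\le[x']_q\Big(\sum_j\|x^TB_j\|_{L^q}^2\Big)^{1/2}\le[x']_q[x]_q\|B\|.\qquad∎$$

From here on, $K,a,t,T_0$ are as in Lemma 4.2. For a nonempty $T\subset T_0$, let $x,y$ be independent and uniform on $T$, and put

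$$M_j=E\,x^{\otimes j},\qquad\mu_j=\|M_j\|^2=E(x^Ty)^j>0 .$$

Let $\omega(T)$ be the positive root $\omega$ of $\sum_{j=1}^a\mu_j\omega^{-j}=1$. Since $\mu_j\le\mu_a^{j/a}$ for $j\le a$, and by (1),

$$\mu_j\le\omega^j\quad(j\le a),\qquad n^{-1/2}\le\omega\le2\mu_a^{1/a}\le2. \tag{6}$$

We first pass to a large subset on which all polynomials of degree at most $a$ are concentrated.

**Lemma 6.2** *There is a set $T\subset T_0$ with $|T|\ge n^{-t}|T_0|$ such that, with $\omega=\omega(T)$,*

$$[x^{\otimes j}-M_j]_a\le\Gamma_a\,\omega^{j/2}t^{-1/2}\qquad\text{for }1\le j\le a .$$

**Proof:** Choose $T$ to maximize $|T|\,\omega(T)^t$. By (6), $|T|\ge(2\sqrt n)^{-t}|T_0|\ge n^{-t}|T_0|$. We may assume $|T|\ge2$, since otherwise the remaining claim is trivial.

Define

$$\Phi(x)=\big(\omega^{-j/2}x^{\otimes j}\big)_{j=1}^a ,$$

and let $\bar\Phi(T')$ be its average over a set $T'$. Write $\bar\Phi=\bar\Phi(T)$, so that $\|\bar\Phi\|=1$. If $T'\subset T$ and $|T'|=p|T|>0$, maximality gives $\omega(T')\le\omega p^{-1/t}$. The equation defining $\omega(T')$ then gives

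$$\|\bar\Phi(T')\|^2\le p^{-a/t}. \tag{7}$$

Apply (7) to $T'=T\setminus\{x\}$. Its average is $\bar\Phi+\theta(\bar\Phi-\Phi(x))$, where $\theta=1/(|T|-1)$. We obtain

$$1+2\theta\big(1-\langle\bar\Phi,\Phi(x)\rangle\big)\le(1+\theta)^{a/t}\le1+a\theta/t .$$

So $\langle\bar\Phi,\Phi(x)\rangle\ge1-a/(2t)$ for every $x\in T$. Together with (7), this shows that every nonempty $T'\subset T$ satisfies

$$\|\bar\Phi(T')-\bar\Phi\|^2\le p^{-a/t}-1+a/t. \tag{8}$$

Fix a unit vector $B$ and $v\ge0$. Apply (8) to the set on which $\langle B,\Phi(x)-\bar\Phi\rangle\ge\sqrt{a(1+v)/t}$. Its relative size satisfies

$$p\le(1+av/t)^{-t/a}\le(1+v/a)^{-a},$$

because $t/a\ge a$. The same holds for $-B$. Thus $\sqrt t\,|\langle B,\Phi(x)-\bar\Phi\rangle|$ exceeds $\lambda$ with probability at most $\Gamma_a\lambda^{-2a}$. Its $L^a$ norm is therefore at most $\Gamma_a$. Take $B$ supported on the $j$th component. ∎

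Fix this set $T$. Let $Q$ be the $a$th cumulant tensor of $x$:

$$Q=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\ \bigotimes_{I\in\mathcal P}M_{|I|}. \tag{9}$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,a\}$, and the factor indexed by $I$ occupies the positions in $I$. Define the partition norms

$$\|Q\|_{\mathcal P}=\max\Big\{\Big\langle Q,\bigotimes_{I\in\mathcal P}B_I\Big\rangle\ \Big|\ B_I\text{ a unit tensor of order }|I|\Big\}.$$

**Lemma 6.3** *If $\mathcal P$ has at least two blocks, then $\|Q\|_{\mathcal P}\le\Gamma_a\,\omega^{a/2}t^{-|\mathcal P|/2}$.*

**Proof:** We use the device of [11]. Let $\zeta$ be a primitive $a$th root of unity, let $x_1,\dots,x_a$ be independent copies of $x$, and put $z=\sum_l\zeta^lx_l$. Pairings with complex tensors are bilinear.

The $j$th cumulant tensor of $z$ is $\sum_l\zeta^{lj}$ times that of $x$. It vanishes for $1\le j<a$ and equals $aQ$ for $j=a$. Expressing moments through cumulants gives

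$$E\,z^{\otimes j}=0\quad(1\le j<a),\qquad E\,z^{\otimes a}=aQ. \tag{10}$$

Fix $j<a$ and expand $z^{\otimes j}$ into $a^j$ terms. Up to a unimodular factor and a reordering of positions, each term is $x_1^{\otimes j_1}\otimes\dots\otimes x_a^{\otimes j_a}$ with $\sum_lj_l=j$. Split each nontrivial factor into its mean $M_{j_l}$ and its centered part, and expand again.

The products that contain only means add up to $E\,z^{\otimes j}=0$. Every other product has independent factors, at least one of which is centered. By (6) and Lemmas 6.1 and 6.2, each real unit tensor $B$ therefore satisfies

$$\|\langle B,z^{\otimes j}\rangle\|_{L^a}\le\Gamma_a\,\omega^{j/2}t^{-1/2}.$$

By (10), $\langle Q,\bigotimes_IB_I\rangle=a^{-1}E\prod_I\langle B_I,z^{\otimes|I|}\rangle$. There are at most $a$ blocks, each of size less than $a$. Hölder's inequality completes the proof. ∎

The remaining argument runs as follows. If no high cap exists, acuteness forces the polynomial defined by $Q$ to have a large mean on $T$. Lemma 6.3 makes its $t$th power have a small coefficient norm. Both can hold only if a high moment of $x^Ty$ is large, and that produces a cap after all.

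**Proof of Lemma 4.2:** Put $\Delta=[x]_{at}$. Then

$$\mu_1\le\Delta^2,\qquad\mu_{at}\le\Delta^{at},\qquad\Delta^2\ge1/n. \tag{11}$$

The last bound holds because $E\,xx^T$ has an eigenvalue of at least $1/n$.

*Step 1: it suffices to bound $\Delta$ from below.* Let $u$ attain $\Delta$. Since $|u^Tx|\le1$, we have $\Pr(|u^Tx|\ge\Delta/2)\ge\Delta^{at}/2$. After changing the sign of $u$ if necessary, $u^Tx\ge\Delta/2$ holds on at least

$$\tfrac14n^{-at/2}|T|\ge n^{-at}|T_0|$$

points. We may therefore assume that $n\Delta^4$ is smaller than any prescribed constant depending on $a$, since otherwise $\Delta\ge\gamma_an^{-1/4}$ and we are done.

*Step 2: $Q$ is close to $M_a$.* Because $x^Ty\ge0$, the ratios $\mu_{j+1}/\mu_j$ are nondecreasing, with $\mu_0=1$. By (1) and (11), it follows that

$$\mu_a\ge\mu_2(\mu_2/\mu_1)^{a-2}\ge n^{1-a}\Delta^{4-2a}\ge n^{-1-a}\Delta^{-2a}. \tag{12}$$

It also follows that every partition with at least two blocks satisfies

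$$\prod_{I\in\mathcal P}\mu_{|I|}\le\mu_1\mu_{a-1}\le\mu_a\,\mu_1^2/\mu_2\le n\Delta^4\mu_a .$$

By (9) and the assumption of Step 1, $\|Q-M_a\|\le\sqrt{\mu_a}/2$. Hence $f(x)=\langle Q,x^{\otimes a}\rangle$ satisfies

$$Ef(x)=\langle Q,M_a\rangle\ge\mu_a/2,\qquad\|Q\|\le2\omega^{a/2}. \tag{13}$$

*Step 3: a Gaussian moment of $f$.* Let $Z_1,\dots,Z_a$ be independent standard complex Gaussian vectors, and put $Z=a^{-1/2}\sum_lZ_l$. The family of residuals $Z_l-a^{-1/2}Z$ is independent of $Z$, and its law is invariant under multiplication by a common unimodular scalar. So every term containing a residual averages to zero, and

$$E\big[\langle Q,Z_1\otimes\dots\otimes Z_a\rangle\,\big|\,Z\big]=a^{-a/2}f(Z).$$

Apply Jensen's inequality, split each $Z_l$ into real and imaginary parts, and use Theorem A.4. With (13) for the one-block partition and Lemma 6.3 for the others, we get

$$\|f(Z)\|_{L^{2t}}\le\Gamma_a\sum_{\mathcal P}t^{|\mathcal P|/2}\|Q\|_{\mathcal P}\le\Gamma_a\sqrt t\,\omega^{a/2}. \tag{14}$$

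*Step 4: taking the $t$th power.* Write $f(x)^t=\langle R,x^{\otimes at}\rangle$ with $R$ symmetric. Orthogonality of monomials under the complex Gaussian measure gives $E|f(Z)|^{2t}=(at)!\,\|R\|^2$. Also $(at)!\ge(at/e)^{at}\ge t^{at}$.

Since $t$ is even, (11), (13) and (14) yield

$$\frac{\mu_a}2\le\big(Ef(x)^t\big)^{1/t}=\langle R,M_{at}\rangle^{1/t}\le\big(\|R\|\sqrt{\mu_{at}}\big)^{1/t}\le\Gamma_a\,t^{(1-a)/2}\,\omega^{a/2}\Delta^{a/2}.$$

By (6), $\omega^{a/2}\le2^{a/2}\sqrt{\mu_a}$. Therefore $\mu_a\le\Gamma_a\,t^{1-a}\Delta^a$. Comparing with (12),

$$\Delta^{3a}\ge\gamma_a\,\frac{(t/n)^a}{nt},$$

which is the required bound. ∎

## APPENDIX

**1. A Characterization of $\rho_P(d)$**

**Theorem A.1** (Renegar [16, Theorem 3.5], in the form used in [9]) *If $CP(d)$ is feasible, then $\rho_P(d)$ is the supremum of those $r\ge0$ with the following property. For every $v$ with $\|v\|\le r$ there are $w\in C_X$ and $\theta\ge0$ such that $\theta+\|w\|\le1$ and $b\theta-Aw-v\in C_Y$.*

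**2. Three Probabilistic Inequalities**

**Theorem A.2** (Bonami; see [15, Chapter 9]) *If $v$ is uniform on $\{\pm1\}^k$ and $q\ge2$, then for real coefficients $\alpha_I$,*

$$\Big\|\sum_I\alpha_I\prod_{i\in I}v_i\Big\|_{L^q}^2\le\sum_I(q-1)^{|I|}\alpha_I^2 .$$

**Theorem A.3** (a weak form of Bennett's inequality; see [5, Theorem 2.9]) *If $\xi_i\in[0,\lambda]$ are independent and $\sum_iE\xi_i^2\le\sigma\lambda^2$, then for $r>0$,*

$$\Pr\Big(\sum_i(\xi_i-E\xi_i)\ge r\lambda\Big)\le(e\sigma/r)^r .$$

**Theorem A.4** (Latała [14, Theorem 1]) *Let $Q$ be a real tensor of order $a$, and let $g_1,\dots,g_a$ be independent standard real Gaussian vectors. For $q\ge2$,*

$$\|\langle Q,g_1\otimes\dots\otimes g_a\rangle\|_{L^q}\le\Gamma_a\sum_{\mathcal P}q^{|\mathcal P|/2}\|Q\|_{\mathcal P},$$

*where the sum is over all partitions of $\{1,\dots,a\}$.*
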